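# Graph Bandits with Local Candidate Sets: Regret Scales with the Sum of the Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting arm features onto the bottom $k$ Laplacian eigenvectors turns a graph bandit into a $k$-dimensional linear bandit, and existing analyses charge for all $k$ directions. We ask what these directions cost when the graph also supplies the candidates, as it does when a recommender chooses among the neighbours of a random seed item. We show that each direction costs at most its eigenvalue, scaled by the number $K$ of neighbours offered. On every graph, rewards in the span of the first $k$ eigenvectors admit regret $O(\sqrt{d_kT\log(K+1)})$, where $d_k=\sum_{j\le k}\min\{1,K\lambda_j\}$. When the retained frequencies are low, which for two adjacent candidates means only $\lambda_k<1$, we determine the minimax regret on each individual graph. Up to constants and after a burn-in, it is $\sqrt T$ times the Gaussian width of a candidate set, and a greedy rule attains it. In the same regime LinUCB needs no radius inflation, and the bias from the high-frequency residual is multiplied by $\sqrt{K\lambda_k}$ instead of $\sqrt k$. On vertex- and edge-transitive graphs with edge candidates, the minimax regret has order $\sqrt{T(\lambda_1+\dots+\lambda_k)}$ at every eigengap, and hard projection is rate-optimal over Sobolev balls.

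## 1 Introduction

A graph often plays two roles in a retrieval system. It describes which items have similar rewards, and it generates the candidates: papers cited by the current paper, or products bought with the current product. Mondal, Shihab and Sharma [1] study the first role. Their GraphDR-LinUCB runs LinUCB on the bottom $k$ Laplacian eigenvectors and has regret $\widetilde O(k\sqrt T)$ for exactly smooth rewards. They also observe that the discarded part of the reward changes the ranking of arms only through its *width*, the range of its values on a candidate set. Their diagnostic study includes neighbourhood-restricted candidate sets, but their theory does not treat them separately.

The observation about width applies equally to the part of the reward that is kept. A low-frequency eigenvector is nearly constant on a neighbourhood. This leads to our question: *when the candidates are neighbours, how much does it cost to learn the retained subspace?*

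Small gaps do not by themselves give small regret. A two-armed bandit costs $\sqrt T$ because small gaps take long to resolve. Neighbourhoods are different because the learner compares nearby nodes but collects observations across the whole graph. A unit eigenvector with eigenvalue $\lambda$ changes a comparison by about $\sqrt\lambda$, yet it is visible at full amplitude in the data. When $\lambda$ is small, no choice among the candidates can hide it. The main difficulty is a subspace that mixes such directions with high-frequency ones, which do need exploration.

**Contributions.**

- **Eigenvalue-sum bound.** For every graph and every $k$, we replace $k$ by $d_k$ in both terms of the best general guarantee, $\widetilde O(\sqrt{kT}+\sqrt k\,\varepsilon T)$ at misspecification level $\varepsilon$ (Theorem 4). The key step is a spectral refinement of the Kiefer–Wolfowitz bound (Lemma 2). The number $d_k$ can be far below one.
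- **Minimax rate on each graph.** For low bands we prove matching bounds of order $W_k\sqrt T$, where $W_k$ is the mean candidate width of a Gaussian signal in the band. On symmetric graphs the eigenvalue-sum bound is tight for high bands too (Corollary 7).
- **No radius inflation.** For low bands, GraphDR-LinUCB satisfies a residual bound with any bounded radius, including zero, and needs no pilot estimate (Theorem 8).
- **Optimality of hard projection.** We find the minimax regret over Sobolev balls on symmetric graphs. A bound on the Dirichlet energy alone gives the same rate on all such graphs of a given size (Theorem 9).

## 2 Related Work

**Linear contextual bandits.** With $k$ features and $K$ arms, the worst-case regret is $\sqrt{kT\log K}$ up to logarithms [2, 3]. Ruan, Yang and Zhou [3] obtain this rate for random contexts through distributional optimal design, which extends the Kiefer–Wolfowitz theorem [4]. Theirs is the closest work to Theorem 4, and their design value is of order $k$ up to logarithms. Our algorithm combines their elimination framework with designs for differences [5], robust inverse-covariance estimates [6] and epoch-dependent confidence levels [7]. What is new is the value of the design and the control of the bias. Gaussian widths appear in regret bounds for fixed action sets in [8].

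**Misspecified linear bandits.** A uniform error $\varepsilon$ costs $\sqrt k\,\varepsilon T$ in general [9]. This rate is attainable up to logarithms with changing action sets and unknown $\varepsilon$ [10, 11]. Semiparametric methods remove errors common to all candidates by centring the features [12]. Centring also discards the variation between candidate sets, which is the source of our gain. These works allow more general context sequences than we do.

**Spectral and graph bandits.** The effective dimension of spectral bandits [13] counts small eigenvalues, so there the low frequencies are the expensive ones. With local candidates they are the cheap ones. Another line restricts the learner to neighbours of its previous action [14]. Our seeds are exogenous, so there is no navigation problem.

**Exploration-free learning.** Greedy rules succeed under covariate diversity, smoothed contexts or local anti-concentration [15, 16, 17]. LinUCB with any positive radius succeeds on suitably curved action sets [18]. Our contexts are discrete, and we derive diversity from the spectrum using the Cauchy–Schwarz step in the proof of Cheeger's inequality [19].

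## 3 Setup and Algorithm

**Graph and Laplacian.** Consider an undirected graph on $n$ nodes with nonnegative weights and positive degrees. Let $P$ be its random-walk matrix and $\mu$ the degree-proportional distribution. Write $\|f\|^2=\sum_v\mu_vf_v^2$. The operator $L=I-P$ has the same eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$ as the symmetric normalized Laplacian. Let $\varphi_1,\dots,\varphi_n$ be its eigenvectors, orthonormal in $L^2(\mu)$. The Dirichlet energy is
$$\mathcal E(f)=\tfrac12\sum_{v,a}\mu_vP_{va}(f_a-f_v)^2=\sum_j\lambda_j\langle f,\varphi_j\rangle^2 .$$

Node $a$ has feature $z_a=(\varphi_1(a),\dots,\varphi_k(a))$. On regular graphs these are the features of [1] multiplied by $\sqrt n$. Put $\mathcal U_j=\operatorname{span}(\varphi_1,\dots,\varphi_j)$ and $\kappa=\max_a\|z_a\|_2^2\ge k$.

**Bandit interaction.** In round $t$ the learner sees a context $x_t=(v_t,\mathcal A_t)$, consisting of a seed and a nonempty candidate set. It pulls $a_t\in\mathcal A_t$ and observes $y_t=\theta_{a_t}+\eta_t$. The noise is independent standard Gaussian, and $\|\theta\|_\infty\le1$. The regret is
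$$\mathrm{Reg}(T)=\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}\theta_a-\theta_{a_t}\Big).$$
The following assumption holds throughout, for an integer $K\ge1$.

**Assumption 1 (Local candidates).** Contexts are i.i.d. from a known law. The seed has law $\mu$, $|\mathcal A\setminus\{v\}|\le K$, and $\Pr(a\in\mathcal A\mid v)\le KP_{va}$ for all $a\ne v$.

This covers $K$ random neighbours of the seed, and the full neighbourhood in a $K$-regular graph, with or without the seed. In the *edge model*, $\mathcal A=\{v,b\}$ with $b\sim P_{v\cdot}$, and $K=1$.

Write $\operatorname{osc}f=\max_{\mathcal A}f-\min_{\mathcal A}f$. With $g\sim N(0,I_k)$ independent of the context, define
$$\tau_k=\sum_{j\le k}\lambda_j,\qquad d_k=\sum_{j\le k}\min\{1,K\lambda_j\},\qquad W_k=\mathbb E\operatorname{osc}\Big(\sum_{j\le k}g_j\varphi_j\Big).$$
In the edge model, $W_k=\sqrt{2/\pi}\,\mathbb E\|z_v-z_b\|_2$, a multiple of the mean edge length of the spectral embedding.

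Decompose $\theta=q+r$, where $q_a=z_a^\top\alpha$ and $r\perp\mathcal U_k$. Then $\|\alpha\|_2\le1$. The candidate residual width of [1] is $\mathsf{CRW}_T=\sum_t(\max_{\mathcal A_t}r-\min_{\mathcal A_t}r)$. We also use
$$\nu=\min\big\{\sqrt{K\mathcal E(r)},\ \|r\|_\infty\big\}.$$
Inequality (1) in Appendix A gives $\mathbb E\,\mathsf{CRW}_T\le2\nu T$.

A *policy* $\pi$ maps each context to a distribution on its candidates. For $a$ drawn by $\pi$ from a random context, set $\|f\|_\pi^2=\mathbb Ef_a^2$ and $G_\pi=\mathbb Ez_az_a^\top$. Let $|w|_\pi^2=w^\top G_\pi^\dagger w$ if $w\in\operatorname{range}(G_\pi)$, and $|w|_\pi=\infty$ otherwise. The letters $c,C$ denote positive universal constants.

**Algorithm.** Both algorithms use epochs $m=1,2,\dots$ of length $2^m$, with the last one cut off at $T$. For each non-final epoch let
$$B_m=2\big\lceil\log_2\big((K+1)T/2^m\big)\big\rceil+1,\qquad \varepsilon_m=\sqrt{B_m/2^m}.$$

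> **Algorithm 1 (Local-Elim).** Start with $S_1(x)=\mathcal A$ for each context $x=(v,\mathcal A)$ of positive probability. In epoch $m$:
>
> 1. Among policies supported on $S_m$, choose $\pi_m$ to minimize $\mathbb E\max_{a,b\in S_m(x)}|z_a-z_b|_\pi^2$. Play it throughout the epoch. Put $D_m(x)=\max_{a,b\in S_m(x)}|z_a-z_b|_{\pi_m}$.
> 2. If $\varepsilon_m>1$, set $S_{m+1}=S_m$ and go to the next epoch.
> 3. Form $B_m$ disjoint blocks of $\lfloor2^m/B_m\rfloor$ rounds. Let $\widehat\Delta_m(b,a)$ be the median of the block means of $(z_b-z_a)^\top G_{\pi_m}^\dagger z_{a_t}y_t$.
> 4. Give $a\in S_m(x)$ the score $\max_{b\in S_m(x)}\widehat\Delta_m(b,a)$. Keep $a$ in $S_{m+1}(x)$ if its score is minimal or is at most $h_m(x)=9\varepsilon_mD_m(x)$.

Step 1 is a semidefinite program of size polynomial in $k$, $K$ and the number of contexts.

> **Algorithm 2 (Local-Greedy).** Start with $\widehat\alpha_0=0$. In epoch $m$, play the policy $\pi_m$ that maximizes $z_a^\top\widehat\alpha_{m-1}$, with a fixed rule for ties. Then set $\widehat\alpha_m=2^{-m}G_{\pi_m}^{-1}\sum_{t\in\text{epoch }m}z_{a_t}y_t$.

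## 4 Theory

The table lists the results, suppressing constants and burn-in conditions. All proofs are in Appendix A.

| Regime | Assumption | Regret |
|---|---|---|
| Any band (Thm. 4) | any graph | $\le\mathbb E\,\mathsf{CRW}_T+\sqrt{d_k}\,(\sqrt{T\log(K+1)}+\nu T)$ |
| Low band (Cor. 7a) | any graph, $r=0$ | minimax rate $W_k\sqrt T$ |
| Any eigengap (Cor. 7b) | symmetric graph, edge model, $r=0$ | minimax rate $\sqrt{\tau_kT}$ |
| Sobolev ball (Thm. 9) | symmetric graph, edge model | minimax rate $\min_k\{\sqrt{\tau_kT}+RT\lambda_{k+1}^{(1-s)/2}\}$ |

### 4.1 Main result: the eigenvalue-sum bound

The first lemma says that every policy observes the low frequencies.

**Lemma 1 (Coverage).** For every policy $\pi$ and every $f$,
$$\big|\|f\|_\pi-\|f\|\big|\le\sqrt{2K\mathcal E(f)}.$$
In particular, $\|f\|_\pi\ge\|f\|/2$ on $\mathcal U_j$ if $K\lambda_j\le1/8$. In the edge model with $\lambda_k<1$,
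$$G_\pi\succeq\big(1-\sqrt{\lambda_k(2-\lambda_k)}\big)I .$$

The threshold $\lambda_k<1$ cannot be relaxed. If two non-adjacent nodes $a,b$ of a simple graph have the same neighbours, then $e_a-e_b$ has eigenvalue $1$. A policy in the edge model can avoid both nodes and learn nothing about this direction.

High frequencies must therefore be explored deliberately. The next lemma shows that doing so does not raise the price of the low ones, whichever arms have been eliminated.

**Lemma 2 (Spectral design bound).** For any nonempty sets $S(x)\subseteq\mathcal A$, some policy $\pi$ supported on $S$ satisfies
$$\mathbb E\max_{a,b\in S(x)}|z_a-z_b|_\pi^2\le32\,d_k .$$

The third lemma bounds the population version of the residual leverage of [1]. The residual is orthogonal to the features under the seed law, and a policy moves each seed by at most one edge.

**Lemma 3 (Residual leverage).** For every policy, the vector $b_\pi=\mathbb E[z_ar_a]$ satisfies $|b_\pi|_\pi\le5\nu$.

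**Theorem 4 (Eigenvalue-sum regret).** For every graph, every $k$ and every $T$, Local-Elim satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb E\,\mathsf{CRW}_T+C\sqrt{d_k}\,\Big(\sqrt{T\log(K+1)}+\nu T\Big).$$

The algorithm does not know $\nu$. The bound needs no eigengap and involves neither $\kappa$ nor $\log T$. Since $d_k\le k$ and $\nu\le\|r\|_\infty$, it is never worse in order than the general guarantee of [9, 10].

Other subspaces can be compared directly. When $r=0$, the proof uses only that the basis is orthonormal and diagonalizes $\mathcal E$ on its span. Theorem 4 therefore holds for any subspace containing $\theta$, with the Ritz values of $L$ on that subspace in place of the $\lambda_j$. By Courant–Fischer, the $j$th Ritz value is at least $\lambda_j$, so the Laplacian eigenspace has the smallest bound among all $k$-dimensional subspaces.

### 4.2 Matching bounds on each graph

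**Assumption 2 (Low band).** Either $K\lambda_k\le1/8$, and we set $\gamma=1/4$; or the edge model holds with $\lambda_k<1$, and we set $\gamma=1-\sqrt{\lambda_k(2-\lambda_k)}$.

By Lemma 1, this gives $\gamma I\preceq G_\pi\preceq6I$ for every policy.

**Theorem 5 (Greedy upper bound).** Under Assumption 2, Local-Greedy satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb E\,\mathsf{CRW}_T+C\sqrt{\frac{K\lambda_k}\gamma}\,\nu T+C\min\left\{\sqrt{\frac{K\tau_kT}\gamma},\ \frac{W_k}\gamma\Big(\sqrt T+\sqrt{\kappa\log k}\,\log(2T)\Big)\right\}.$$

For a class $\mathcal C$ of rewards, let $\mathfrak M_T(\mathcal C)$ be the minimax expected regret over $\{\theta\in\mathcal C:\|\theta\|_\infty\le1\}$.

**Theorem 6 (Lower bound).** For any graph and any $k$, define $\sigma_0>0$ by
$$\sigma_0^{-2}=40\big((1+K\lambda_k)T+K\kappa\log(2n)\big).$$
Suppose $0<\sigma\le\sigma_0$ and $\mathcal C$ contains $\sigma\sum_{j\le k}g_j\varphi_j$ with probability at least $399/400$. Then $\mathfrak M_T(\mathcal C)\ge\sigma W_kT/8$. In particular, $\mathfrak M_T(\mathcal U_k)\ge\sigma_0W_kT/8$.

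Call a graph *symmetric* if it is simple, connected, vertex-transitive and edge-transitive. Call $k$ *closed* if $k=n$ or $\lambda_k<\lambda_{k+1}$.

**Corollary 7 (Minimax rates).**

(a) On any graph satisfying Assumption 2, if $T\ge K\kappa\log(2n)\log^2(2T)$, then
$$cW_k\sqrt T\le\mathfrak M_T(\mathcal U_k)\le C\gamma^{-1}W_k\sqrt T .$$

(b) In the edge model on a symmetric graph, for every closed $k$ and every $T\ge k\log(2n)$,
$$c\sqrt{\tau_kT}\le\mathfrak M_T(\mathcal U_k)\le C\sqrt{\tau_kT}.$$

### 4.3 GraphDR-LinUCB without radius inflation

GraphDR-LinUCB pulls the maximizer of $z_a^\top\widehat\alpha_t+\beta_t\|z_a\|_{V_t^{-1}}$. We use our features and a unit ridge parameter, so
$$V_t=I+\sum_{i<t}z_{a_i}z_{a_i}^\top,\qquad\widehat\alpha_t=V_t^{-1}\sum_{i<t}z_{a_i}y_i .$$
The main residual bound of [1] requires $\beta_t$ to exceed the unknown residual leverage. Local candidates remove this requirement.

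**Theorem 8.** Under Assumption 2, for any radii $0\le\beta_t\le\beta$,
$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb E\,\mathsf{CRW}_T+\frac{C\sqrt{K\lambda_k}}\gamma\Big(\nu T+\sqrt{\kappa T}+\kappa\log(2k)\Big)+C\beta\sqrt{\frac{K\tau_kT}\gamma}.$$

This algorithm does not use the law of the contexts.

### 4.4 Approximate smoothness

For $s\ge1$ and $R>0$, let $\mathcal S_s(R)=\{\theta:\langle\theta,L^s\theta\rangle\le R^2\}$. On a connected graph define
$$\Psi_T=\min_{1\le k\le n}\Big\{\sqrt{\tau_kT}+RT\lambda_{k+1}^{(1-s)/2}\Big\},$$
where the second term is zero for $k=n$.

**Theorem 9 (Hard projection is rate-optimal).** In the edge model on any connected graph, one of Algorithms 1 and 2, with a suitable $k$, has expected regret at most $C2^s\Psi_T$ on $\mathcal S_s(R)$. If the graph is symmetric and $R^2\le\lambda_2^s/\log(2n)$, then $\mathfrak M_T(\mathcal S_s(R))\ge c\Psi_T$ for every $T$.

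The condition on $R$ keeps the constraint $\|\theta\|_\infty\le1$ from binding in the lower bound. The theorem is a bandit counterpart of the near-optimality of truncated series estimators [20].

At $s=1$, the usual Laplacian smoothness assumption, $\Psi_T=\min\{RT,\sqrt{nT}\}$ on every symmetric graph. Random play is then rate-optimal until $T$ reaches $n/R^2$. The shape of the spectrum affects the rate only when $s>1$.

## 5 Synthetic Examples

The following rates are calculated from Corollary 7 in the edge model. They hold at the horizons stated there.

| Graph and band | Minimax regret, up to constants |
|---|---|
| Torus of fixed dimension $p$, closed $k\ge2$ | $(k/n)^{1/p}\sqrt{kT}$ |
| Hypercube $\{0,1\}^p$, affine rewards, $k=p+1$ | $\sqrt T$, uniformly in $p$ |
| Block graph with $k\ge2$ blocks and mixing weight $\rho\le1/2$ | $\rho\sqrt{kT}$ |

**Tori and hypercubes.** On the torus, $\lambda_j\asymp(j/n)^{2/p}$ for $j\ge2$, with constants depending on $p$. On the hypercube, each of the $p$ centred coordinate functions has eigenvalue $2/p$, so $\tau_k=2$. Dimension-based bounds give $\sqrt{kT}$ in both cases.

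**Block graph.** Take $k$ equal blocks of at least two nodes. The walk resamples within its block with probability $1-\rho$, and from the whole graph otherwise. Then $\lambda_2=\dots=\lambda_k=\rho$. A step changes block with probability $\rho(1-1/k)$ and then has embedded length $\sqrt{2k}$. Thus $W_k\asymp\rho\sqrt k$, whereas $\sqrt{\tau_k}\asymp\sqrt{\rho k}$. Without symmetry, the width can be much smaller than the eigenvalue sum suggests.

**The factor $K$ is necessary.** Take the Cartesian product of an $\ell$-cycle and a clique on $p\ge5$ nodes. Offer the seed and all its $K=p+1$ neighbours. The first $\ell$ eigenvectors are those of the cycle, and $K\lambda_j\le4$ is twice the corresponding cycle eigenvalue. Each candidate set contains a cycle edge, so for odd $k\le\ell$ we have $W_k\ge\sqrt{2K\tau_k/\pi}$ and $\kappa=k$. For $T\ge Kk\log(2n)$, Theorem 6 gives regret at least $c\sqrt{K\tau_kT}\ge c\sqrt{d_kT}$.

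**Shuffle control.** On a simple connected regular graph, permute the nodes of $\mathcal U_k$ uniformly at random, as in [1]. On the complement of the constants, the mean of the permuted projector is $\frac{k-1}{n-1}I$. The Ritz values therefore have expected sum $(k-1)n/(n-1)$. With local candidates, shuffling preserves the dimension but not the eigenvalue sum that controls our exploration bound.

## 6 Conclusion

When a graph supplies both the features and the candidates, the dimension of a Laplacian eigenspace overstates the cost of learning it. The sum of the retained eigenvalues gives an upper bound on every graph, and on low bands the Gaussian width of a candidate set gives the minimax rate. On those bands exploration is automatic, and the Dirichlet energy of the residual controls its leverage.

## Appendix A: Proofs

The standard tools (T1)–(T4) are stated in Appendix B. We first record some facts used throughout.

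Assumption 1 and the inequality $(f_a-f_b)^2\le2(f_a-f_v)^2+2(f_b-f_v)^2$ give
$$\mathbb E\sum_{a\in\mathcal A}(f_a-f_v)^2\le2K\mathcal E(f),\qquad\mathbb E(\operatorname{osc}f)^2\le4K\mathcal E(f).\tag1$$

Define the seminorm $\omega(u)=\mathbb E\operatorname{osc}(\sum_ju_j\varphi_j)$ on $\mathbb R^k$, so that $W_k=\mathbb E\omega(g)$. By (1),
$$\omega(u)^2\le4K\sum_j\lambda_ju_j^2\le4K\lambda_k\|u\|_2^2.\tag2$$

If $X$ is a centred Gaussian vector with covariance at most $\sigma^2I$, then
$$\mathbb E\omega(X)\le\sigma W_k.\tag3$$
To see this, add an independent centred Gaussian that completes the covariance to $\sigma^2I$, and apply Jensen's inequality.

Taking $X=g_1u$ in (3) gives the first bound below. The Gaussian Poincaré inequality then gives $\operatorname{Var}\omega(g)\le(\pi/2)W_k^2$, which yields the second:
$$\omega(u)\le\sqrt{\pi/2}\,W_k\|u\|_2,\qquad\mathbb E\omega(g)^2\le3W_k^2.\tag4$$

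Finally, call $\max_{\mathcal A_t}q-q_{a_t}$ the *projected regret* of round $t$. The regret is at most $\mathsf{CRW}_T$ plus the total projected regret, so the upper-bound proofs need only control the latter.

### Proof of Lemma 1

*Sketch.* Couple the pulled node with the seed.

The triangle inequality in $L^2$ gives $|\|f\|_\pi-\|f\||\le(\mathbb E(f_a-f_v)^2)^{1/2}$. Now apply (1). For $f\in\mathcal U_j$ with $K\lambda_j\le1/8$, the result is at most $\|f\|/2$.

In the edge model both endpoints have law $\mu$. For $f\in\mathcal U_k$ with $\|f\|=1$, we have $\mathbb E(f_v-f_b)^2=2\mathcal E(f)$ and $\mathbb E(f_v+f_b)^2=4-2\mathcal E(f)$. By Cauchy–Schwarz,
$$\|f\|_\pi^2\ge\mathbb E\min\{f_v^2,f_b^2\}=1-\tfrac12\mathbb E|f_v^2-f_b^2|\ge1-\sqrt{\mathcal E(f)(2-\mathcal E(f))}.$$
The claim follows from $\mathcal E(f)\le\lambda_k<1$. ∎

### Proof of Lemma 2

*Sketch.* By minimax duality, we may suppose that the pairs to be compared are announced first. Playing a random member of each pair pays for the high frequencies, and Lemma 1 covers the low ones. Courant–Fischer combines the two estimates.

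Fix $\delta>0$. Let $\psi$ assign to each context $x$ a distribution on pairs $(a,b)\in S(x)^2$. Put
$$H_\psi=\mathbb E(z_a-z_b)(z_a-z_b)^\top,\qquad J_\delta(\pi,\psi)=\operatorname{tr}\big(H_\psi(G_\pi+\delta I)^{-1}\big).$$

Given $\psi$, let $\pi$ draw a pair from $\psi$ and play each member with probability $1/2$. For $f=\sum_ju_j\varphi_j$ we have two bounds:
$$u^\top H_\psi u\le2\,\mathbb E(f_a^2+f_b^2)=4\|f\|_\pi^2,\qquad u^\top H_\psi u\le4K\mathcal E(f).$$

Let $\chi_1\le\dots\le\chi_k$ be the eigenvalues of $H_\psi$ relative to $G_\pi+\delta I$. The first bound gives $\chi_j\le4$ for all $j$. If $K\lambda_j\le1/8$, the second bound and Lemma 1 give $u^\top H_\psi u\le16K\lambda_j\|f\|_\pi^2$ on the $j$-dimensional space $\mathcal U_j$. Courant–Fischer then gives $\chi_j\le16K\lambda_j$. Thus $\chi_j\le32\min\{1,K\lambda_j\}$ for every $j$, and $J_\delta(\pi,\psi)\le32d_k$.

There are finitely many contexts, so $\pi$ and $\psi$ range over compact convex sets. The function $J_\delta$ is continuous, convex in $\pi$ and linear in $\psi$. By (T1), some $\pi_\delta$ satisfies $\Phi_\delta(\pi_\delta)\le32d_k$, where
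$$\Phi_\delta(\pi)=\max_\psi J_\delta(\pi,\psi)=\mathbb E\max_{a,b\in S(x)}\|z_a-z_b\|^2_{(G_\pi+\delta I)^{-1}}.$$

Let $\pi$ be a limit point of $\pi_\delta$ as $\delta\downarrow0$. Since $\Phi_{\delta'}\le\Phi_\delta$ for $\delta'\ge\delta$, continuity gives $\Phi_{\delta'}(\pi)\le32d_k$ for every $\delta'>0$. Let $\delta'\downarrow0$ and use monotone convergence. ∎

### Proof of Lemma 3

*Sketch.* Either the residual is small because its frequencies are high, or the features barely move between the seed and the pulled node.

We must show that $\mathbb Ef_ar_a\le5\nu\|f\|_\pi$ for all $f\in\mathcal U_k$. Cauchy–Schwarz gives $\mathbb Ef_ar_a\le\|f\|_\pi\|r\|_\pi\le\|f\|_\pi\|r\|_\infty$. It remains to prove the bound with $\nu_0=\sqrt{K\mathcal E(r)}$ in place of $\nu$. Since $r\perp\mathcal U_k$, we have $K\lambda_k\|r\|^2\le\nu_0^2$.

If $K\lambda_k>1/8$, Lemma 1 gives $\|r\|_\pi\le\|r\|+\sqrt2\nu_0\le3\sqrt2\nu_0$, which suffices.

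Otherwise $\|f\|\le2\|f\|_\pi$. Using $\mathbb Ef_vr_v=0$ and (1),
$$\begin{aligned}\mathbb Ef_ar_a&=\mathbb Ef_a(r_a-r_v)+\mathbb E(f_a-f_v)r_v\\&\le\sqrt2\nu_0\|f\|_\pi+\sqrt{2K\lambda_k}\,\|f\|\,\|r\|\le3\sqrt2\nu_0\|f\|_\pi .\qquad∎\end{aligned}$$

### Proof of Theorem 4

*Sketch.* Lemma 2 bounds the mean confidence width. Lemma 3 shows that pruning is reliable while $\varepsilon_m\ge5\nu$. After that point, every surviving arm is already good enough.

Over the non-final epochs, $B_m\ge3$ and $B_{m+1}=B_m-2$. Hence $\varepsilon_1>1$ and $\varepsilon_{m+1}\le\varepsilon_m\le2\varepsilon_{m+1}$. Summing backwards from the last such epoch gives
$$\sum_m2^m\varepsilon_m\le C\sqrt T\sum_{i\ge0}2^{-i/2}\sqrt{\log(K+1)+i}\le C\sqrt{T\log(K+1)}.\tag5$$
Call a non-final epoch *reliable* if $5\nu\le\varepsilon_m\le1$.

**Step 1: estimation.** Fix a reliable epoch $m$ and condition on the preceding epochs. Fix a context $x$ and nodes $a,b\in S_m(x)$. Put $w=z_b-z_a$, which lies in the range of $G_{\pi_m}$ by Lemma 2. If $w=0$ the estimate is exact, so assume $w\neq0$.

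The variables $w^\top G_{\pi_m}^\dagger z_{a_t}y_t$ in the epoch are i.i.d. Their mean is $q_b-q_a+w^\top G_{\pi_m}^\dagger b_{\pi_m}$. By Lemma 3, the last term has absolute value at most $\varepsilon_m|w|_{\pi_m}$. Their second moment is at most $2|w|_{\pi_m}^2$, because $\mathbb E[y_t^2\mid a_t]\le2$. Each block has at least $1/(2\varepsilon_m^2)$ rounds, so each block mean has variance at most $4\varepsilon_m^2|w|_{\pi_m}^2$.

Let $Y$ be the distance from the median to the common mean, divided by $\varepsilon_m|w|_{\pi_m}$. If $Y>y$, then more than half of the blocks deviate by more than $y$ in these units. For $y\ge8$, Chebyshev's inequality and a union bound give
$$\Pr(Y>y)\le2^{B_m}(4/y^2)^{B_m/2}=(4/y)^{B_m}.$$
Integrating, $\mathbb E[(1+Y)\mathbf 1\{Y>8\}]\le13\cdot2^{-B_m}$.

The error of $\widehat\Delta_m(b,a)$ as an estimate of $q_b-q_a$ is at most $(1+Y)\varepsilon_mD_m(x)$. It can exceed $h_m(x)$ only if $Y>8$. Let $e_m(x)$ be the largest error over pairs in $S_m(x)$, and put $F_m=e_m\mathbf 1\{e_m>h_m\}$. There are at most $(K+1)^2$ pairs, and $(K+1)^22^{-B_m}\le2^m/T$. Averaging over an independent context and using Lemma 2,
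$$\mathbb Eh_m\le C\varepsilon_m\sqrt{d_k},\qquad\mathbb EF_m\le C\,\frac{2^m}T\,\varepsilon_m\sqrt{d_k}.\tag6$$

**Step 2: pruning.** Fix a context. The score of $a$ is within $e_m$ of its gap $\max_{S_m}q-q_a$, so the minimal score is at most $e_m$. Every survivor therefore has gap at most $2\max\{h_m,e_m\}$.

If $e_m\le h_m$, a maximizer of $q$ on $S_m$ survives. So in all cases $\max_{S_m}q-\max_{S_{m+1}}q\le2F_m$.

Every epoch before a reliable one is either reliable or does no pruning. Hence, for reliable $m$ and $a\in S_{m+1}$,
$$\max_{\mathcal A}q-q_a\le2h_m+2F,\qquad\text{where }F=\sum_{i\text{ reliable}}F_i.\tag7$$

**Step 3: summation.** Every round has expected projected regret at most $\omega(\alpha)$, and
$$\omega(\alpha)\le2\sqrt{d_k}\,(1+\nu).\tag8$$
If $K\lambda_k\le1$, this follows from (2). Otherwise $d_k\ge1$, and $\omega(\alpha)\le\mathbb E\operatorname{osc}\theta+\mathbb E\operatorname{osc}r\le2+2\nu$.

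We claim that each round of epoch $m+1$ has expected projected regret at most $C\sqrt{d_k}(\varepsilon_m+\nu)+2\mathbb EF$. When (7) is applied to epoch $i\le m$, only the terms of $F$ up to $i$ are needed, and the round's context is independent of those epochs. There are three cases.

- Epoch $m$ is reliable. Use (6) and (7).
- Epoch $m$ is not reliable, but an earlier one is. Let $i$ be the last reliable epoch. Then $\varepsilon_{i+1}<5\nu$, so $\varepsilon_i<10\nu$. Use (6) and (7) at epoch $i$, since the surviving sets are nested.
- No epoch up to $m$ is reliable. Either $\varepsilon_m>1$, or the first $i$ with $\varepsilon_i\le1$ satisfies $1/2<\varepsilon_i<5\nu$. In both cases $\varepsilon_m+\nu\ge1/10$, and (8) gives the claim.

Bound the first epoch by (8) and sum the claim over the others. By (6), $T\,\mathbb EF\le C\sqrt{d_k}\sum_m2^m\varepsilon_m$, and (5) completes the proof. ∎

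### Proof of Theorem 5

*Sketch.* A greedy rule loses at most the width of its estimation error. That error is small in every direction under every policy.

A round of the first epoch has expected projected regret at most $\omega(\alpha)$. By (2) and (4), this is at most $C\min\{\sqrt{K\tau_k},W_k\}$. A round of epoch $m+1$ costs at most $\mathbb E\omega(\widehat\alpha_m-\alpha)$.

Condition on $\pi=\pi_m$ and put $N=2^m$. Then
$$\widehat\alpha_m-\alpha=G_\pi^{-1}b_\pi+\xi,\qquad\xi=\frac1NG_\pi^{-1}\sum_t\big(z_{a_t}y_t-\mathbb Ez_{a_t}y_t\big).$$
Lemma 3 gives $\|G_\pi^{-1}b_\pi\|_2\le5\nu/\sqrt\gamma$. By (2), this bias costs at most $10\nu\sqrt{K\lambda_k/\gamma}$ per round.

The vector $\xi$ is centred, with covariance at most $2G_\pi^{-1}/N\preceq2I/(\gamma N)$. By (2),
$$\mathbb E\omega(\xi)\le\sqrt{8K\tau_k/(\gamma N)}.\tag9$$

For the second bound, split $y_t=\theta_{a_t}+\eta_t$ and apply (T4) to the first part. With independent standard Gaussians $g_t$,
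$$\mathbb E\omega(\xi)\le\sqrt{2\pi}\,\mathbb E\omega\Big(\tfrac1NG_\pi^{-1}\sum_tg_t\theta_{a_t}z_{a_t}\Big)+\mathbb E\omega\Big(\tfrac1NG_\pi^{-1}\sum_t\eta_tz_{a_t}\Big).$$
Put $V=\sum_tz_{a_t}z_{a_t}^\top$. Given the pulled nodes, both arguments are centred Gaussians with covariance at most $\|V\|_{\rm op}(\gamma N)^{-2}I$. By (T2), $\mathbb E\|V\|_{\rm op}\le12N+\kappa\log k$. Hence (3) gives
$$\mathbb E\omega(\xi)\le\frac{CW_k}{\gamma N}\sqrt{N+\kappa\log k}.\tag{10}$$

Multiply (9) or (10) by $2N$, which bounds the length of the next epoch. Summing over the at most $\log_2T$ non-final epochs proves the theorem. ∎

### Proof of Theorem 6

*Sketch.* One observation of the seed, together with one of each local difference, can simulate any pull. This experiment is non-adaptive and carries little more information than the seed alone.

Draw $\alpha\sim N(0,\sigma^2I)$ and set $\theta_a=z_a^\top\alpha$. After round $t$, reveal $\theta_{v_t}$ and each difference $\theta_a-\theta_{v_t}$ for $a\in\mathcal A_t$, all with independent $N(0,1/2)$ noise. Adding the seed observation to the difference for $a_t$ reproduces the bandit feedback. It therefore suffices to treat learners that receive these observations.

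Their information matrix after $T$ rounds is
$$V=2\sum_{t\le T}\Big(z_{v_t}z_{v_t}^\top+\sum_{a\in\mathcal A_t}(z_a-z_{v_t})(z_a-z_{v_t})^\top\Big).$$
The contributions of the rounds are independent and have norm at most $10K\kappa$. By (1), each has mean at most $2(1+2K\lambda_k)I$. By (T2),
$$\mathbb E\|V\|_{\rm op}\le8(1+K\lambda_k)T+10K\kappa\log k\le\frac1{4\sigma^2}.$$

Let $\bar\alpha_t$ be the posterior mean before round $t$, and let $V'\preceq V$ be the information matrix at that time. Given the contexts, $\bar\alpha_t$ is a centred Gaussian with covariance
$$\sigma^2I-(\sigma^{-2}I+V')^{-1}\preceq\sigma^4\|V\|_{\rm op}I.$$
By (3), $\mathbb E\omega(\bar\alpha_t)\le\sigma W_k/2$.

The vectors $\alpha$ and $\bar\alpha_t$ are symmetrically distributed and independent of $x_t$. Therefore
$$\mathbb E\max_{\mathcal A_t}\theta=\frac{\sigma W_k}2,\qquad\mathbb E\theta_{a_t}=\mathbb Ez_{a_t}^\top\bar\alpha_t\le\frac12\mathbb E\omega(\bar\alpha_t)\le\frac{\sigma W_k}4 .$$
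The Bayes regret is thus at least $\sigma W_kT/4$.

It remains to discard inadmissible rewards. We have
$$\Pr(\|\theta\|_\infty>1)\le2n\,e^{-1/(2\sigma^2\kappa)}\le(2n)^{-19}\le1/400.$$
So $\theta$ is inadmissible with probability at most $1/200$. Given $\alpha$, any learner has expected regret at most $T\omega(\alpha)$. By Cauchy–Schwarz and (4), inadmissible rewards contribute at most $\sqrt{3/200}\,\sigma W_kT\le\sigma W_kT/8$. The admissible ones contribute at least $\sigma W_kT/8$. ∎

### Proof of Corollary 7

Part (a) combines Theorems 5 and 6, using $r=0$ and $K\lambda_k\le1$.

For (b), a closed band is invariant under graph automorphisms, and hence so is the kernel $z_a^\top z_b$. Thus $\|z_a\|_2^2$ is constant over nodes and $\|z_a-z_b\|_2^2$ is constant over edges. Their means are $k$ and $2\tau_k$, so
$$\kappa=k,\qquad W_k=2\sqrt{\tau_k/\pi}.\tag{11}$$
Theorem 6 gives the lower bound. Theorem 4 gives the upper bound, since $d_k\le\tau_k$. ∎

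### Proof of Theorem 8

*Sketch.* Lemmas 1 and 3 hold for every policy, so they apply at every step of LinUCB. The bonus enters only through its variation within a candidate set.

Given the past, the algorithm follows some policy $\pi_t$ in round $t$. For $t\ge2$, put $N=t-1$ and let $\mathcal G_t$ be the event $V_t\succeq(\gamma N/2)I$. This event is determined before $x_t$ is drawn. By (T3), $\Pr(\mathcal G_t^c)\le ke^{-\gamma N/(8\kappa)}$.

The expected number of rounds with $t=1$ or $\mathcal G_t^c$ is therefore at most $C\kappa\log(2k)/\gamma$. Each has expected projected regret at most $\omega(\alpha)\le2\sqrt{K\lambda_k}$.

For the other rounds, write
$$\widehat\alpha_t-\alpha=V_t^{-1}\Big(\sum_{i<t}b_{\pi_i}+M_t-\alpha\Big),\qquad M_t=\sum_{i<t}\big(z_{a_i}(r_{a_i}+\eta_i)-b_{\pi_i}\big).$$
Lemma 3 and $G_\pi\preceq6I$ give $\|b_\pi\|_2\le5\sqrt6\,\nu$. Also $\|r\|_\pi\le\|\theta\|_\pi+\|q\|_\pi\le1+\sqrt6$, so the martingale $M_t$ satisfies $\mathbb E\|M_t\|_2^2\le C\kappa N$. By (2),
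$$\mathbb E\big[\omega(\widehat\alpha_t-\alpha)\mathbf 1_{\mathcal G_t}\big]\le C\gamma^{-1}\sqrt{K\lambda_k}\,\big(\nu+\sqrt{\kappa/N}\big).\tag{12}$$

For any $a\in\mathcal A_t$, the selection rule and the triangle inequality give
$$q_a-q_{a_t}\le(z_{a_t}-z_a)^\top(\widehat\alpha_t-\alpha)+\beta\|z_{a_t}-z_a\|_{V_t^{-1}}.$$
On $\mathcal G_t$, the expectation of the first term is bounded by (12). For the second, (1) gives
$$\mathbb E\max_{a,b\in\mathcal A}\|z_a-z_b\|_2^2\le\sum_{j\le k}\mathbb E(\operatorname{osc}\varphi_j)^2\le4K\tau_k.$$
So on $\mathcal G_t$ it contributes at most $\beta\sqrt{8K\tau_k/(\gamma N)}$. Sum over $t$. ∎

### Proof of Theorem 9

*Sketch.* The upper bound balances the retained eigenvalues against the discarded Dirichlet energy. The lower bound applies Theorem 6 on both sides of the balance point.

**Upper bound.** For $k<n$ we have $\nu\le\sqrt{\mathcal E(r)}\le R\lambda_{k+1}^{(1-s)/2}$. Let $k$ attain $\Psi_T$.

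- If $k=n$, apply Theorem 4 with $r=0$.
- If $k<n$ and $\lambda_k\le1/2$, apply Theorem 5, using $\gamma\ge1-\sqrt3/2$ and $\mathbb E\,\mathsf{CRW}_T\le2\nu T$.
- Otherwise apply Theorem 5 with $k'=\#\{j:\lambda_j\le1/2\}$. Here $\tau_{k'}\le\tau_k$ and $\lambda_{k'+1}>1/2\ge\lambda_{k+1}/4$, so the bound grows by a factor of at most $2^{s-1}$.

**Lower bound.** For a closed $k\ge2$, choose
$$\sigma^2=\frac1{400}\min\Big\{\frac1T,\ \frac{R^2}{\tau_k\lambda_k^{s-1}}\Big\}.$$
Under the prior of Theorem 6, $\mathbb E\langle\theta,L^s\theta\rangle\le R^2/400$. Markov's inequality gives the required probability of lying in $\mathcal S_s(R)$.

Since $\tau_k\lambda_k^{s-1}\ge k\lambda_2^s/2$, the condition on $R$ gives $\sigma^2k\log(2n)\le2/400$. Also $\sigma^2(1+\lambda_k)T\le3/400$. Hence $\sigma\le\sigma_0$, and Theorem 6 with (11) yields
$$\mathfrak M_T(\mathcal S_s(R))\ge c\min\big\{\sqrt{\tau_kT},\ RT\lambda_k^{(1-s)/2}\big\}.\tag{13}$$

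Now let $k$ be the largest closed index at which the first term attains this minimum, or $k=1$ if there is none. Then $\mathfrak M_T\ge c\sqrt{\tau_kT}$, trivially so for $k=1$. If $k=n$, we are done.

Otherwise the next closed index $k'$ has $\lambda_{k'}=\lambda_{k+1}$, and the second term attains the minimum there. So (13) gives $\mathfrak M_T\ge cRT\lambda_{k+1}^{(1-s)/2}$. Averaging the two bounds gives $\mathfrak M_T\ge c\Psi_T/2$. ∎

## Appendix B: Standard Tools

**(T1) Minimax theorem.** Let $J$ be continuous on a product of compact convex subsets of Euclidean spaces, convex in its first argument and concave in its second. Then $\min\max J=\max\min J$.

**(T2) Matrix Chernoff bound** [21, Theorem 5.1.1]. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\ell$. Then $\mathbb E\|Y\|_{\rm op}\le2\|\mathbb EY\|_{\rm op}+\ell\log k$.

**(T3) Adapted matrix Chernoff bound** [22, Theorem 3.1]. Let $X_i$ be adapted positive semidefinite $k\times k$ matrices of norm at most $\ell$. Suppose their conditional means sum to at least $hI$ almost surely. Then $\Pr(\lambda_{\min}(\sum_iX_i)\le h/2)\le ke^{-h/(8\ell)}$.

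**(T4) Symmetrization** [23, Chapters 4 and 6]. For independent integrable vectors $X_i$, a seminorm $\omega$ and independent standard Gaussians $g_i$,
$$\mathbb E\,\omega\Big(\sum_i(X_i-\mathbb EX_i)\Big)\le\sqrt{2\pi}\,\mathbb E\,\omega\Big(\sum_ig_iX_i\Big).$$

## Appendix C: Limitations

Some randomness in the seeds is necessary. An adversary who repeats one edge with distinct endpoint features creates a two-armed bandit. Its minimax regret has order $\sqrt T$ for large $T$, however small $\tau_k$ is.

Algorithms 1 and 2 use the law of the contexts, and all results assume that the graph is known. For high bands on general graphs, Theorems 4 and 6 need not match, and the rate on each such graph remains open. The results are theoretical, and we report no experiments.
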